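# EDGE FORMATION BY A NONCONVEX HALF-QUADRATIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplicative half-quadratic algorithm for image denoising in two continuous variables, with no discretization and no added regularization. The potential is smooth, quadratic for small gradients, and of power type $t^q$, $0<q<1$, for large ones. The energy then has no minimizer and its Euler equation changes type. We prove that the algorithm nevertheless converges and creates true discontinuities out of smooth data. The data and the first iterate are assumed to be small perturbations, with finitely many derivatives bounded near the edges, of a scene under a narrow Gaussian blur. The scene has disjoint smooth closed edges and moderate shading. The iterates develop a Gaussian layer whose width is divided by $\sqrt{2-q}$ at each step. Their limit jumps across curves close to the true edges, solves a Neumann problem on each side, and depends Hölder continuously on the perturbations. The statement fails for $q<0$, and for $q=0$ when the data term has a large weight.

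**Key words.** image restoration, half-quadratic algorithm, nonconvex regularization, edge enhancement

**AMS subject classifications.** 35J, 49M, 65J, 94A08

**1. Introduction.** Let $p$ be a degraded gray-level image on a plane domain $\Omega$. A standard way to recover from it a picture made of smooth regions and sharp contours is to decrease the energy

$$J(f)=\frac\lambda2\int_\Omega(f-p)^2\,dx+\int_\Omega\phi(|Df|)\,dx. \tag{1.1}$$

The usual tool is the half-quadratic algorithm of Geman and Reynolds [11], [7], also known as lagged diffusivity or iteratively reweighted least squares. With $\psi(t)=\phi'(t)/t$, it solves the linear problems

$$\lambda(f^{n+1}-p)=\operatorname{div}\big(\psi(|Df^n|)Df^{n+1}\big)\ \text{ in }\Omega,\qquad \partial_\nu f^{n+1}=0\ \text{ on }\partial\Omega. \tag{1.2}$$

Aubert and Vese [1] studied this model in continuous variables, and their work brings out a dilemma. Convex potentials can be analyzed, but they do not sharpen: for $\phi(t)=\sqrt{1+t^2}$ and Lipschitz $p$, the minimizer is locally Lipschitz [1, section 4]. Potentials of sublinear growth give good pictures, as they observed with a discrete form of (1.2). But then $\inf J=0$, since $p$ can be approximated by step functions whose steep ramps cost almost nothing. Every minimizing sequence tends to $p$, noise included, and there is no minimizer unless $p$ is constant. The minimization of $J$ therefore cannot explain what the algorithm computes, and one may suspect that its success is due to the pixel grid.

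We show that the algorithm can form edges without a grid. Let $\phi$ be quadratic near $0$ and of power type $t^q$, $0<q<1$, at infinity. Consider a scene with disjoint smooth closed edges and moderate shading, blurred by a Gaussian of small width $\varepsilon$. Add a perturbation from a ball of $C^{k+1}$, where $k$ and the radius do not depend on $\varepsilon$, and start from $f^0=p$. Then $f^n$ converges geometrically to a *discontinuous* image $f^\infty$. Its edges lie within $o(\varepsilon)$ of the true ones, and at signed distance $y$ from them

$$Df^n\simeq[f^\infty]\,\frac{e^{-y^2/2w_n^2}}{\sqrt{2\pi}\,w_n}\,\nu,\qquad w_n=\varepsilon(2-q)^{-n/2},$$

where $[f^\infty]$ is the jump and $\nu$ the normal. The limit is Hölder stable within this class of data. These statements are Theorems 6.1 and 6.2.

In section 2 we give the hypotheses and explain the difficulty, which is an instability at all high frequencies. Section 3 introduces coordinates that follow the edge and a property to be proved by induction. Section 4 contains the main estimate, whose constant does not depend on the contrast of the diffusivity. We carry out the induction in section 5 and deduce convergence and stability in section 6. Section 7 treats $q\le0$. The computations on Gaussian blur are in Appendix A.

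**2. The model. Hypotheses.** The domain $\Omega\subset\mathbb R^2$ is a rectangle or a bounded smooth domain, and $\lambda>0$ is arbitrary. Let $\Sigma\subset\Omega$ be a finite union of disjoint $C^3$ Jordan curves and let $h\in L^\infty(\Omega)$. We denote by $v[\Sigma,h]$ the solution of

$$\lambda(v-h)=\Delta v\ \text{ in }\Omega\setminus\Sigma,\qquad \partial_\nu v=0\ \text{ on }\partial\Omega\text{ and on both sides of }\Sigma. \tag{2.1}$$

This is the restoration one would compute if the edges were known to be $\Sigma$. We write $G_\varepsilon(x)=(2\pi\varepsilon^2)^{-1}e^{-|x|^2/2\varepsilon^2}$.

*Hypotheses.*

(H1) The function $\psi$ is smooth, positive, and nonincreasing. It equals $1$ on $[0,1]$ and $c_*t^{-m}$ for large $t$, where $m=2-q$ and $0<q<1$. Also $\phi(0)=0$.

(H2) $\Gamma\subset\Omega$ is a nonempty finite union of disjoint smooth Jordan curves. The scene $F\in L^\infty(\mathbb R^2)$ is smooth up to the boundary in each component of $\mathbb R^2\setminus\Gamma$.

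(H3) With $v=v[\Gamma,F]$, we have $\sup|DF|<1$ and $\sup|Dv|<1$ off $\Gamma$. The jumps $[F]$ and $[v]$ vanish nowhere on $\Gamma$.

(H4) $p=G_\varepsilon*F+\eta$ and $f^0=G_\varepsilon*F+\eta_0$, where, for a fixed neighborhood $\mathcal N\subset\Omega$ of $\Gamma$,
$$\|\eta\|_{L^\infty(\Omega)}+\|\eta_0\|_{W^{1,\infty}(\Omega)}\le\delta,\qquad \|\eta\|_{C^{k+1}(\mathcal N)}+\|\eta_0\|_{C^{k+1}(\mathcal N)}\le M.$$

The potentials in (H1) are smooth versions of the Huber-regularized $TV^q$ potentials of [15]; the threshold $1$ is a choice of units. Hypothesis (H3) is what we mean by moderate shading. It holds for every piecewise constant scene with nonzero jumps, since then $v=F$. Away from the edges, $\eta$ need only be bounded.

Let us first argue formally. Across a thin layer the flux $\psi(|Df^n|)\partial_yf^{n+1}$ is almost constant, so $|\partial_yf^{n+1}|$ is proportional to $|\partial_yf^n|^m$. Thus a Gaussian profile stays Gaussian and its variance is divided by $m$.

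In two dimensions this reasoning neglects terms with two tangential derivatives, so iterating it loses derivatives at every step. There is also a real instability. If (1.2) is linearized about a large constant gradient, a short wave making an angle $\vartheta$ with the gradient is multiplied by $m\cos^2\vartheta$, which can exceed $1$ at arbitrarily high frequency.

We will prove that one step amplifies the derivatives of order $k$, in a suitable norm, by a factor independent of both $n$ and $k$. Measured at the shrinking scales of the layer, these derivatives also gain a factor $\theta^k$ with $\theta<1$. For large $k$ the gain prevails.

Earlier convergence results for (1.2) and related schemes concern convex potentials [1], [6] or finitely many pixels [7], [9], [19], [21]. The degeneracy of the continuous nonconvex energy is described in [8], [14]. For the related equation of Perona and Malik [22], see [16]. Results there include those based on mollification [5], on a grid [10], on higher-order terms [3], [4], and on a one-dimensional free boundary problem [2]. We know of no published convergence theorem for (1.2) with a sublinear potential in two continuous variables.

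Three of our tools have well-known sources. We use tame estimates in the manner of Moser [18]. The damping of high derivatives in self-similar variables is familiar from blow-up problems, for instance [17]. The differential inequality of section 4 is of the kind used for Saint-Venant's principle [23].

**3. Moving coordinates. The inductive property.** We take $\Gamma$ connected. With several curves, everything below is done near all of them at once; they interact only through Lemma 5.2.

*Scales and constants.* Put $\kappa=\frac12\min(q,1-m^{-1/2})$. Then $\kappa<1/6$, $2\kappa\le\sqrt m-1$, and $4\kappa\le m-1$. At step $n$ let

$$w=\varepsilon m^{-n/2},\quad \ell=\log\frac1w,\quad W=w(2\sqrt m\,\ell)^{1/2},\quad z=w^{m-1},\quad \rho=w^\iota,\quad \Theta(y)=\frac1we^{-y^2/2w^2}.$$

We usually omit the index $n$, and a tilde refers to step $n+1$.

We write $X\preceq Y$, or $X=O_*(Y)$, if $|X|\le w^{-N\iota}Y$ for all small $\varepsilon$, where $N$ is an absolute constant. This notation is used finitely many times. We fix $\iota\in(0,\kappa/12)$ so that $N\iota<\kappa/4$ at each use. Then $\tilde\rho=\theta\rho$ with $\theta=m^{-\iota/2}<1$. Next we fix

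- an integer $r$ with $((1+\theta)/2)^r\le1/4$;
- $\sigma>0$ with $|DF|,|Dv|\le1-3\sigma$;
- $A$ such that $|[F]|$ and $|[v]|$ lie in $[10/A,A/10]$.

The numbers $\delta\le\sigma$ and $k$ are chosen in section 5, and $\varepsilon$ is taken small last.

Constants $C$ **do not depend on $n$, $\varepsilon$, $k$, or $M$**. Constants $C_k$ may depend on $k$ and $M$. The relation $X\approx Y$ means $Y/C\le X\le CY$. Terms $o(1)$ tend to $0$ with $\varepsilon$, uniformly in $n$, for fixed $k$ and $M$.

*Charts.* Let $\gamma(s)$ parametrize $\Gamma$ by arc length, with unit normal $\nu(s)$. Fix $a>0$ small enough that the tube of radius $2a$ about $\Gamma$ is embedded and relatively compact in $\mathcal N$. The edge at step $n$ will be

$$\gamma_n=\gamma+g_n\nu,\qquad g_n=\xi_0+\dots+\xi_{n-1},$$

where $\xi_i$ is a trigonometric polynomial with frequencies at most $1/\rho_i$ and $\|\xi_i\|_{L^2}\le w_i^{1+\kappa}$. By Bernstein's inequalities,

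$$|(\rho_i\partial_s)^l\xi_i|\le C\rho_i^{-1/2}w_i^{1+\kappa}\quad(l\ge0),\qquad \|\xi_i\|_{C^5}\le w_i^{1+\kappa/2}. \tag{3.1}$$

Hence $\|(\rho\partial_s)^lg_n\|_{C^5}\le\varepsilon$ for all $l\ge0$.

Let $\nu_n$ be the normal to $\gamma_n$. We use the chart $\Phi_n(s,y)=\gamma_n(s)+y\nu_n(s)$, $|y|\le a$, and call its image the *tube*. The metric is $j^2ds^2+dy^2$ with $j\approx1$ and $|j_s|+|j_y|\le C$. Put

$$\partial=(\partial_s,\partial_y),\qquad Z=(Z_1,Z_2)=(\rho\partial_s,\ \rho w\partial_y).$$

Then $|Z^\alpha\Phi_n|+|Z^\alpha\partial\Phi_n|+|Z^\alpha j|\le C_k\rho$ for $0<|\alpha|\le k$. Integrals with no indicated domain are over the tube.

*Calculus on cells.* A *cell* is a rectangle $Q$ with sides $\rho$ and $\rho w$ in the variables $(s,y)$. Norms on $Q$ use normalized measure, and $|f|_{k,Q}=\max_{|\alpha|=k}\|Z^\alpha f\|_{L^2(Q)}$. Bands are always covered by cells with bounded overlap. If $\operatorname{osc}_Qf\le X$, the Gagliardo–Nirenberg inequality [20] reads

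$$\|Z^\beta f\|_{L^{2k/|\beta|}(Q)}\le C_kX^{1-|\beta|/k}(X+|f|_{k,Q})^{|\beta|/k},\qquad 0<|\beta|\le k. \tag{3.2}$$

Suppose that $f_1,\dots,f_l$ have oscillation at most $C$ on $Q$, that $\sum|\beta_i|=k$, and that $|f_i|\le C$ whenever $\beta_i=0$. If $0<|\beta_1|<k$ and $\operatorname{osc}_Qf_1\le C\rho^{1/4}$, then (3.2) and Hölder's inequality give

$$\Big\|\prod_iZ^{\beta_i}f_i\Big\|_{L^2(Q)}\le C_k\rho^{1/(4k)}\Big(1+\sum_i|f_i|_{k,Q}\Big). \tag{3.3}$$

We also use Moser's inequality $\|\mathcal F(f)\|_{C^l}\le C_{l,\mathcal F}(1+\|f\|_{C^l})$ on rescaled cells. It holds when $f$ takes values in a fixed compact interval on which $\mathcal F$ is smooth.

Call $f$ *tame* if $|Z^\alpha f|\le w^{-20}$ for $|\alpha|\le k-3$. We require $k>3+23(r+2)/\iota$. Interpolation between $C^0$ and $C^{k-3}$ then gives the following rule.

(I) *If $f$ is tame and $|f|\le X$ on a cell, with $X\ge w^3$, then $|Z^\alpha f|\le w^{-\iota}X$ on that cell for $|\alpha|\le r+2$. The same holds for powers of $Z_1$ on a segment $y=\text{const}$ of length $\rho$.*

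*The property $(\mathcal P_n)$.* Put

$$c=\psi(|Df^n|),\qquad L=-\log c,\qquad \omega=\frac c{c+z}.$$

The band $|y|\le W$ is called the *core*. We say that $(\mathcal P_n)$ holds if $\xi_0,\dots,\xi_{n-1}$ are as above and there is a function $U$ on the core with the following properties.

(a) Outside the core, $|Df^n|\le1$. In the core,
$$\big||Df^n|-e^U\big|\le1+w^{1/2}e^U,\qquad |Z^\alpha U|\le w^{-10}\quad(|\alpha|\le k-2).$$

(b) With $d(s)=-w^2U_y(s,0)$ and $K=-w^2U_{yy}$,
$$\frac1A\le we^{U(s,0)}\le A,\qquad \|d\|_\rho:=\big\|(1+\rho|\partial_s|)^rd\big\|_{L^2}\le w^{1+\kappa},$$
$$|K-1|+\frac1\rho\sum_{l=1}^r|Z_1^lK|\le\sum_{i<n}w_i^{\kappa/2}.$$

(c) $\operatorname{osc}_QL\le\rho^{1/4}$ on every cell.

(d) $L\in H^k$, and $\int c^{-1/m}|Z^\alpha L|^2\le1$ for $|\alpha|=k$.

By (c), $c$ and $\omega$ are comparable to constants on each cell. We write $\omega_Q$ for one value of $\omega$ on $Q$. The first lemma is proved in Appendix A.

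LEMMA 3.1. *Property $(\mathcal P_0)$ holds. In every chart $\Phi_n$ we have $|Z^\alpha p|\le C_k\rho$ for $0<|\alpha|\le k$.*

In the rest of this section and in sections 4 and 5 we assume $(\mathcal P_n)$.

LEMMA 3.2.

i) *We have $c\ge w^m/C$ everywhere, $c\le Cw^m$ for $|y|\le w$, and $\int_{-2W}^{2W}dy/c\approx1/z$. If $t$ lies between $0$ and $y$, then $c(s,t)\le Cc(s,y)$.*

ii) *$e^{-U}\preceq w^{2\kappa}$ for $|y|\le\tilde W+w$, and $z/c\preceq w^{2\kappa}$ for $|y|\ge\tilde W-w$.*

iii) *$1/\omega\le Cc^{-1/m}$ and $\int_{-a}^a dy/\omega\le C$.*

iv) *$|Z^\alpha L|\le1/w$ for $|\alpha|\le k-2$. Moreover $L_s\preceq1$ and $L_y\preceq1/w$.*

*Proof.* By (a) and (H1), $1/c\approx1+e^{mU}$ in the core and $c=1$ outside it. Taylor's formula gives

$$U(s,y)-U(s,0)=-\frac{d(s)y}{w^2}-\frac1{w^2}\int_0^y(y-t)K(s,t)\,dt. \tag{3.4}$$

Since $|d|\le C\rho^{-1/2}\|d\|_\rho$, the first term is $O_*(w^\kappa)$. Also $|K-1|\le C\varepsilon^{\kappa/2}$. This proves i) and shows that $e^U\preceq\Theta\preceq e^U$.

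Now $\Theta(\tilde W\pm w)=w^{1/\sqrt m-1}e^{O(\sqrt\ell)}$, and ii) follows. Part iii) follows from i), because $1/\omega=1+z/c$ and $zc^{1/m-1}\le C$.

Finally, (d) gives $|L|_{k,Q}\le C(\rho^2w)^{-1/2}$, and $|L|\le C\ell$. Sobolev's inequality on $Q$, followed by (I), yields iv). □

**4. An estimate independent of the contrast.** The contrast of $c$ is of order $w^{-m}$. The energy estimate controls gradients with the weight $c$. Where the next iterate is steep we need the much larger weight $c/z$, with a constant independent of $n$. We obtain it by foliating the layer with the level curves of

$$\Psi(s,y)=\int_0^yc(s,t)\,dt.$$

Put $b=w/\sqrt\ell$.

LEMMA 4.1. *For $|y|\le2W$,*

$$|\Psi|\le C\ell bc,\qquad b(c+z)\le C\max(|\Psi|,bz). \tag{4.1}$$

*If $B\ge1$ is fixed and $\varepsilon$ is small, then $c\le Bz$ implies $|\Psi|\le CBbz$.*

*Proof.* The first bound follows from Lemma 3.2 i), since $W\le C\ell b$.

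In the core $|U_y|\le C/b$, and $c\approx1$ on its boundary. So $c$ varies by a bounded factor on $y$-intervals of length $b$, and $|\Psi|\ge bc/C$ for $|y|\ge b$. For $|y|\le b$ we have $c\le z$. This proves the second bound.

If $c(s,y)\le Bz$, then $|y|\le\tilde W$ by Lemma 3.2 ii), and in this range $c\approx e^{-mU}$. For $|t|\le w\sqrt{\ell/2}$ we have $c(s,t)\preceq w^{3m/4}\le zw^{1/2}$, so these $t$ contribute at most $bz$ to $|\Psi|$. For the other $t$, (3.4) gives $-U_y(s,t)\operatorname{sgn}t\ge1/(Cb)$, so they contribute at most $Cb\,c(s,y)$. □

Define
$$\|h\|_*^2=\int\Big(1+\frac W{W^2+y^2}\Big)h^2.$$

PROPOSITION 4.2. *Let $\zeta\in H_0^1$ of the tube solve*

$$\lambda\zeta-\operatorname{div}\big(c(D\zeta+H)\big)=h, \tag{4.2}$$

*and put $S^2=\int\omega|H|^2+\|h\|_*^2$. Then, for fixed $B\ge1$ and small $\varepsilon$,*

$$\int_{\{c\le Bz\}}\omega|D\zeta|^2\le CBS^2,\qquad \|\zeta\|_*^2+\int\omega|D\zeta|^2\le C\ell^2S^2. \tag{4.3}$$

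*Proof.* Testing with $\zeta$ gives the first inequality below. The second follows from the Cauchy–Schwarz inequality on normal segments and Lemma 3.2 iii):

$$\int c|D\zeta|^2\le CS^2,\qquad \|\zeta\|_*^2\le C\int\omega|D\zeta|^2. \tag{4.4}$$

Put $S_1^2=S^2+w^q\|\zeta\|_*^2$. For $bz\le\tau\le b$ let

$$\mathcal B_\tau=\{|\Psi|<\tau\}=\{y_-(s)<y<y_+(s)\},\qquad E(\tau)=\int_{\mathcal B_\tau}c|D\zeta|^2.$$

We have $w<|y_\pm|\le2W$, because $|\Psi(s,\pm w)|\le Cw^{m+1}<bz$ and $c=1$ outside the core. Since $|\Psi_s|\le|\Psi|\sup|L_s|$, we also have $y_\pm'=-\Psi_s/c\preceq w$.

Use $(s,\Psi)$ as coordinates. Then $E$ is absolutely continuous, and for almost every $\tau$ the traces $\zeta_\pm(s)=\zeta(s,y_\pm(s))$ belong to $H^1$ and

$$E'(\tau)=\sum_\pm\int(j|D\zeta|^2)(s,y_\pm(s))\,ds.$$

Fix such a $\tau$. In $\mathcal B_\tau$ write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0\in H_0^1(\mathcal B_\tau)$ and $\operatorname{div}(cD\zeta_1)=0$. Then $E(\tau)$ is the sum of the energies of $\zeta_0$ and $\zeta_1$.

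By Lemma 3.2 i), $\int\zeta_0^2\le C(W/z)\int c|D\zeta_0|^2$. Also $\int_{\mathcal B_\tau}(h-\lambda\zeta)^2\le CW\|h-\lambda\zeta\|_*^2$, and $W^2/z\le zw^q$. Testing (4.2) with $\zeta_0$ therefore gives

$$\int_{\mathcal B_\tau}c|D\zeta_0|^2\le2\int_{\mathcal B_\tau}c|H|^2+CzS_1^2.$$

The function $\zeta_1$ has least energy among functions with its traces. We compare it with

$$\zeta_2=\chi_0(y)\zeta_+(s)+(1-\chi_0(y))\zeta_-(s),$$

where $\chi_0$ rises linearly from $0$ to $1$ on $[-w,w]$ and is constant on either side.

The $y$-derivative of $\zeta_2$ has energy at most $Cz\sum_\pm\|\zeta_\pm\|_{L^2}^2$. Outside $\mathcal B_\tau$ we have $c\ge z/(C\ell)$ by (4.1). Hence the integral of $1/c$ over the part of a normal segment outside $\mathcal B_\tau$ is at most $2a+C\ell W/z\le C$. Thus $\|\zeta_\pm\|_{L^2}^2\le CS^2$ by (4.4).

By convexity, the $s$-derivative of $\zeta_2$ has energy at most

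$$(1+CW)(\tau+Cw^{m+1})\sum_\pm\int\frac{|\zeta_\pm'|^2}{j(s,y_\pm)}\,ds\le(1+w^{1/2})\,\tau E'(\tau).$$

Here we used $|\zeta_\pm'|^2\le(j^2+y_\pm'^2)|D\zeta|^2$ and $w^{m+1}/\tau\le w\sqrt\ell$. Altogether,

$$E(\tau)\le(1+w^{1/2})\,\tau E'(\tau)+2\int_{\mathcal B_\tau}c|H|^2+CzS_1^2. \tag{4.5}$$

The integrating factor $\tau^{-1/(1+w^{1/2})}$ is comparable to $1/\tau$ on $[bz,b]$. Integrating (4.5) from $\tau$ to $b$, and using (4.1) and (4.4), we find

$$\frac{E(\tau)}\tau\le C\Big(\frac{E(b)}b+\int_{\mathcal B_b}\frac{c|H|^2}{\max(|\Psi|,bz)}+\frac{S_1^2}b\Big)\le\frac{CS_1^2}b. \tag{4.6}$$

On $\mathcal B_{bz}$ we use $\omega\le c/z$. The set $\mathcal B_b\setminus\mathcal B_{bz}$ is covered by $O(\ell)$ sets $\{\tau/2\le|\Psi|<\tau\}$, on each of which $\omega\le1\le C\ell bc/\tau$. Outside $\mathcal B_b$ we have $\omega\le C\ell c$. So (4.6) and (4.4) give $\int\omega|D\zeta|^2\le C\ell^2S_1^2$.

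Since $w^q\ell^2=o(1)$, (4.4) now implies $S_1\le2S$. This proves the second estimate in (4.3). The first follows from Lemma 4.1, from $\omega\le c/z$, and from (4.6) with $\tau=CBbz$. □

From now on $u=f^{n+1}$. It is well defined because $c$ is bounded below, and $|u|\le\|p\|_{L^\infty}$ by the maximum principle. It solves

$$\Delta u-DL\cdot Du=\lambda(u-p)/c. \tag{4.7}$$

By interior regularity [12] and (d), it belongs to $H^{k+1}$ of the tube. Let $\mu=1+\sup\omega|Du|$, the supremum being taken over the tube.

COROLLARY 4.3. *For $|\alpha|=k$ and fixed $B\ge1$,*

$$\int_{\{|y|<a/2\}}\omega|Z^\alpha\partial u|^2\le C\ell^2\mu^2,\qquad \int_{\{c\le Bz\}}\omega|Z^\alpha\partial u|^2\le CB\mu^2. \tag{4.8}$$

*Proof.* With $L_1=L+\log j$ and $L_2=L-\log j$, the equation reads
$$\lambda j(u-p)=\sum_i\partial_i(e^{-L_i}\partial_iu).$$
So $Z^\alpha u$ solves an equation of the form (4.2). Up to a factor $1/j$ in the first one, the components of $H$ are

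$$e^{L_i}Z^\alpha(e^{-L_i}\partial_iu)-Z^\alpha\partial_iu.$$

By Lemma 3.1, $|h|\le C_k\rho\,(1+\sum_{|\beta|<k}|Z^\beta u|)$.

Near the set $a/4\le|y|\le a$ we have $c=1$, and $p$ is bounded in $C^{k+1}$. On that set, therefore, $|Z^\beta u|+|Z^\beta\partial u|\le C_k\rho$ for $0<|\beta|\le k$. Fix a cutoff $\chi(y)$ equal to $1$ for $|y|\le a/2$ and to $0$ near $|y|=a$. Then $\zeta_\alpha=\chi Z^\alpha u$ solves (4.2), with $H$ and $h$ changed by at most $C_k\rho$ where $|y|\ge a/2$. Let

$$X=\max_{|\alpha|=k}\big(\|\omega^{1/2}D\zeta_\alpha\|_{L^2}+\|\zeta_\alpha\|_*\big)<\infty.$$

The principal term of $H$ is $-(Z^\alpha L_i)\partial_iu$. By Lemma 3.2 iii) and (d), its contribution to $S$ is at most
$$C\mu\|\omega^{-1/2}Z^\alpha L_i\|_{L^2}\le(C+C_k\rho)\mu.$$

Every other term of $H$ has a factor $Z^\beta L_i$ with $0<|\beta|<k$. On each cell we apply (3.3) to the functions $L_i$ and $\omega_Q\partial u/\mu$, using (c). To $h$ we apply (3.2). Summing over cells gives

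$$S\le C\mu+C_k\rho^{1/(4k)}(\mu+X).$$

By (4.3), $X\le C\ell\max_\alpha S$. Since $C_k\ell\rho^{1/(4k)}=o(1)$, we obtain $S\le C\mu$, and (4.8) follows from (4.3). □

**5. One step of the algorithm.** We use Corollary 4.3 twice. With a crude bound for $\mu$, it justifies the one-dimensional reasoning of section 2. That reasoning gives $\mu\le C$, and a second application then recovers (d). Put

$$V=jcu_y,\qquad T=u_s/j,\qquad u_\pm(s)=u(s,\pm2W).$$

Thus $|Du|^2=T^2+u_y^2$.

LEMMA 5.1. *For $|y|\le2W$ and $|\alpha|\le k-2$ we have $|Z^\alpha\partial u|\le w^{-4}$ and $|Z^\alpha V|\le C_kw^{-5}$. In the same band,*

$$V=V(s,0)+O_*(w),\qquad V(s,0)\int_{-2W}^{2W}\frac{dy}{jc}=u_+-u_-+O_*(w^q). \tag{5.1}$$

*Consequently $|V|\le Cz$ and $V_s\preceq z$.*

*Proof.* In (4.7), both $|DL|$ and the right-hand side are at most $Cw^{-2}$. The interior gradient estimate on discs of radius $w^2$ gives $|Du|\le Cw^{-2}$, so $\mu\le Cw^{-2}$. Since $\omega\ge w/C$, (4.8) gives $|\partial u|_{k,Q}\le C\ell w^{-3}/\rho$. Sobolev's inequality yields the bound on $\partial u$. By (c), Lemma 3.2 iv), and Moser's inequality, $|Z^\alpha c|\le C_k/w$. This gives the bound on $V$.

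Thus $u$ is tame, and (I) gives $u_s,u_{ss}\preceq1$. Hence
$$V_y=\lambda j(u-p)-\partial_s(cu_s/j)\preceq1,$$
which proves the first part of (5.1). For the second, integrate $u_y=V/(jc)$ and note that $w/z=w^q$. The last assertions follow from Lemma 3.2 i) and (I). □

Let $O=\Omega\setminus\{|y|\le2W\}$. Let $\Sigma$ be a normal graph over $\Gamma$ of a function $g$ with $\|g\|_{C^5}\le\varepsilon$, and let $\Phi$ be its chart. On the two sides of $\Sigma$ define

$$\Lambda(\Phi(s,y))=\Phi(s,y)+\chi(y)\big(\Phi_n(s,y\pm2W)-\Phi(s,y)\big),\qquad \pm y\ge0,$$

and extend $\Lambda$ by the identity. It maps each component of $\Omega\setminus\Sigma$ diffeomorphically onto a component of $O$, and

$$\|\Lambda-\mathrm{id}\|_{C^2}\le C(W+\|g_n-g\|_{C^5}). \tag{5.2}$$

Here and below, norms on $\Omega\setminus\Sigma$ are taken in each component separately.

LEMMA 5.2. *If $\|h\|_{L^\infty}\le C$, then*

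$$\|u\circ\Lambda-v[\Sigma,h]\|_{C^{1,1/2}}\le C\big(\|p\circ\Lambda-h\|_{L^4}+\|\Lambda-\mathrm{id}\|_{C^2}+z^{1/2}\big). \tag{5.3}$$

*If $\delta$ is small enough, independently of $k$, then*

$$|Du|\le1-2\sigma\ \text{ in }O,\qquad \tfrac12|[v]|\le|u_+-u_-|\le2|[v]|,\qquad \|u_\pm\|_{C^{1,1/2}}\le C. \tag{5.4}$$

*Proof.* In $O$ we have $\lambda(u-p)=\Delta u$. On $|y|=2W$ the normal derivative $V/j$ has $C^1$ norm at most $z^{1/2}$, by Lemma 5.1. We use the Neumann estimate [13, Chap. 2]

$$\|f\|_{W^{2,4}}\le C\big(\|\lambda f-\Delta f\|_{L^4}+\|\partial_\nu f\|_{W^{3/4,4}}\big)$$

in the components of $\Omega\setminus\Sigma$. Its constant is uniform under $C^2$-small deformations, and the sides of a rectangle are handled by reflection.

Transport by $\Lambda$ changes the equation and the boundary operator by terms of operator norm $O(\|\Lambda-\mathrm{id}\|_{C^2})=o(1)$. Absorbing them and using $W^{2,4}\subset C^{1,1/2}$ gives (5.3).

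For $\Sigma=\Gamma$ and $h=F$, the right-hand side of (5.3) is at most $C\delta+o(1)$. This gives (5.4) and fixes $\delta$. □

LEMMA 5.3. *We have $1+|Du|\approx1/\omega$ in $\Omega$, so that $\mu\le C$. Outside the band $|y|\le\tilde W-w$ we have $|Du|<1$. For $|y|\le2W$,*

$$|u_y|\approx z/c,\qquad |T|\le1-\sigma+w^{2/3}|u_y|. \tag{5.5}$$

*On the band $I=\{|y|\le\tilde W+w\}$, with $R(s)=\log|V/(c_*j)|(s,0)$,*

$$\log|u_y|=R(s)+mU+O_*(w^{2\kappa}), \tag{5.6}$$

$$u_y=\frac{u_+-u_-}{\sqrt{2\pi}\,\tilde w}\Big(e^{-y^2/2\tilde w^2}+O(\varepsilon^{\kappa/2})\Big). \tag{5.7}$$

*On every cell $Q\subset I$,*

$$\omega_Q\operatorname{osc}_Q(T,u_y)\le C\rho^{1/2}. \tag{5.8}$$

*Proof.* By (5.1) and (5.4), $|V(s,0)|\approx z$ and $V=V(s,0)(1+O_*(w^q))$. So $|u_y|\approx z/c$, and $u_y$ has the sign of $u_+-u_-$.

By Lemma 3.2 i), $|u-u_\pm|\le CWz/c$ for $0\le\pm y\le2W$. By (c), this bound is uniform on segments of length $\rho$. Rule (I) then gives $u_s-u_\pm'\preceq w|u_y|$, and so

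$$T(s,y)-T(s,\pm2W)\preceq w(1+|u_y|),\qquad 0\le\pm y\le2W. \tag{5.9}$$

With (5.4) this proves (5.5). The assertions on $|Du|$ follow from (5.4), (5.5), and Lemma 3.2 ii).

On $I$, (a) and Lemma 3.2 ii) give $|Df^n|=e^U(1+O_*(w^{2\kappa}))$. This is large, so $c=c_*|Df^n|^{-m}$, and (5.6) follows. The integral of $u_y$ over $|y|\le\tilde W$ equals $u_+-u_-+O(W)$. Eliminating $R$, we get

$$u_y=(u_+-u_-)\,\frac{e^{m(U(s,y)-U(s,0))}}{\int_{-\tilde W}^{\tilde W}e^{m(U(s,t)-U(s,0))}dt}\,\big(1+O_*(w^{2\kappa})\big). \tag{5.10}$$

Now (5.7) follows from (3.4), since $w^2/m=\tilde w^2$.

By (3.4) and $|K_s|\le1$, the function $U-U(s,0)$ oscillates by at most $C\rho\ell$ on a cell. By (5.10) and (5.4), so does $\log|u_y|$. This proves (5.8) for $u_y$.

For $T$, use (5.9) and the $C^{1/2}$ bound on $T(\cdot,\pm2W)$ if $Q$ does not meet $y=0$. If it does, then $\omega_Q\approx w$ and $T\preceq1$, which suffices. □

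PROPOSITION 5.4. *If $k$ is large enough and then $\varepsilon$ is small enough, $(\mathcal P_n)$ implies $(\mathcal P_{n+1})$ for every $n$.*

*Proof. Step 1: the new chart.* Let $\Pi$ be the Fourier projection onto frequencies at most $1/\rho$. Put

$$\xi_n=-\Pi d,\qquad \hat\xi=(\nu\cdot\nu_n)\xi_n.$$

By (b), $\|\xi_n\|_{L^2}\le w^{1+\kappa}$, as required. Let $\Xi=\Phi_n^{-1}\circ\Phi_{n+1}$. Since $\Phi_{n+1}-\Phi_n=\xi_n\nu+y(\nu_{n+1}-\nu_n)$, (3.1) and Taylor's formula for $\Phi_n^{-1}$ give, for $|y|\le2W$,

$$Z^\alpha(\Xi-\mathrm{id})\preceq w^{1+\kappa}\quad(|\alpha|\le k),\qquad \Xi_2(s,y)=y+\hat\xi(s)+O_*(w^2). \tag{5.11}$$

In the variables $(s/\rho,\ y/(\rho w))$, the map $\Xi$ is thus within $o(1)$ of the identity in $C^k$. It sends the new core into $I$. On the new core we define
$$\tilde U=\log|u_y|\circ\Xi.$$

*Step 2: property* (a). The gradient bounds follow from Lemma 5.3, because the new core contains the band $|y|\le\tilde W-w$ of the old chart.

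We have $\log|u_y|=\log|V|+L-\log j$ and $|V|\approx z$. By Lemma 5.1 and Moser's inequality, the $Z$-derivatives of $R$ and $\log|u_y|$ of order at most $k-2$ are bounded by $C_kw^{-6}$. By (5.11) the same holds for $\tilde U$, and $C_kw^{-6}\le\tilde w^{-10}$.

*Step 3: property* (b). The bounds on $\tilde we^{\tilde U(s,0)}$ follow from (5.7), (5.4), and the choice of $A$.

By (I), $R_s,U_s\preceq1$. Also $U_y\preceq1/w$ and $U_{yy}\preceq1/w^2$. So (5.6), (5.11), and Taylor's formula give

$$\tilde U=R+mU+m\hat\xi U_y+\mathcal E,\qquad \mathcal E\preceq w^{2\kappa}.$$

All the other terms here are tame, hence so is $\mathcal E$. By (I),

$$Z^\alpha\mathcal E\preceq w^{2\kappa},\qquad Z^\alpha(\hat\xi U_y)\preceq w^\kappa\qquad(|\alpha|\le r+2).$$

Differentiating twice in $y$, and using $m\tilde w^2=w^2$, we get $Z_1^l(\tilde K-K)\preceq w^\kappa$ for $0\le l\le r$. Since $\tilde\rho<\rho$, the expression for $K$ in (b) increases by less than $w^{\kappa/2}$.

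Differentiating once, at $y=0$, we get

$$\tilde d=(d-\Pi d)+\big(1-(\nu\cdot\nu_n)K(\cdot,0)\big)\Pi d-\tilde w^2\mathcal E_y(\cdot,0).$$

For $x\ge1$ we have $(1+\theta x)/(1+x)\le(1+\theta)/2$. So the choice of $r$ gives $\|d-\Pi d\|_{\tilde\rho}\le\frac14\|d\|_\rho$. The coefficient of $\Pi d$ is $o(1)$, together with its first $r$ derivatives $Z_1^l$. The last term has norm $O_*(w^{1+2\kappa})$. Hence

$$\|\tilde d\|_{\tilde\rho}\le\big(\tfrac14+o(1)\big)w^{1+\kappa}\le\tilde w^{1+\kappa}.$$

*Step 4: property* (c). The function $\mathcal L(X)=-\log\psi(|X|)$ is smooth on $\mathbb R^2$, and its derivatives of order $l\ge1$ are $O((1+|X|)^{-l})$. Put $L^\sharp=\mathcal L(T,u_y)$, so that $\tilde L=L^\sharp\circ\Xi$.

Let $Q$ be a cell on which $L^\sharp$ does not vanish identically. At some point of $Q$ we have $|Du|>1$, hence $|y|\le\tilde W-w$ and $|u_y|\ge\sigma/2$. By (5.5) and (c),

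$$Q\subset I\cap\{c\le Bz\}, \tag{5.12}$$

with $B$ independent of $k$. By (5.8), $\operatorname{osc}_QL^\sharp\le C\rho^{1/2}\le\tilde\rho^{1/4}$. Since $\theta<1$, the map $\Xi$ sends each new cell near the core into an old cell. This proves (c).

*Step 5: property* (d). Let $|\alpha|=k$ and let $Q$ be as in step 4. By the chain rule, $Z^\alpha L^\sharp$ is the sum of $D\mathcal L\cdot Z^\alpha(T,u_y)$ and of terms with at least two differentiated factors. To the latter we apply (3.3), with the functions $\omega_QT$ and $\omega_Qu_y$, using (5.8). Any derivative that falls on $j$ in $T=u_s/j$ gains a factor $\rho$. Therefore

$$\|Z^\alpha L^\sharp\|_{L^2(Q)}\le C\omega_Q\|Z^\alpha\partial u\|_{L^2(Q)}+C_k\rho^{1/(4k)}\big(1+\omega_Q|\partial u|_{k,Q}\big).$$

Square this, multiply by $|Q|/\omega_Q$, and sum over cells. By (5.12), the second estimate in (4.8) applies, now with $\mu\le C$. Together with Lemma 3.2 iii) it gives

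$$\int\omega^{-1}|Z^\alpha L^\sharp|^2\le C.$$

By (3.2), the corresponding integrals for $0<|\alpha|<k$ are at most $C_k$.

By (5.11), $Z^\alpha\tilde L$ equals $(Z^\alpha L^\sharp)\circ\Xi$ plus terms $o(1)\,(Z^\beta L^\sharp)\circ\Xi$ with $0<|\beta|\le k$. Moreover $\psi(|Du|)^{-1/m}\approx1/\omega$ and $|\tilde Z^\alpha\tilde L|\le\theta^k|Z^\alpha\tilde L|$. We conclude that

$$\int\tilde c^{-1/m}|\tilde Z^\alpha\tilde L|^2\le\theta^{2k}\big(C_0+o(1)\big),$$

where $C_0$ does not depend on $k$. We fix $k$ so large that also $C_0\theta^{2k}\le1/2$. Then (d) holds for small $\varepsilon$. □

**6. Convergence and stability of the algorithm.** We can now prove the main result. Recall that $w_n=\varepsilon(2-q)^{-n/2}$ and $\ell_n=\log(1/w_n)$.

THEOREM 6.1. *Assume* (H1)–(H3). *There are an integer $k$ and a number $\delta>0$ with the following property. For every $M$ there are $\varepsilon_0,C>0$ such that, if* (H4) *holds with $0<\varepsilon\le\varepsilon_0$, then the iteration* (1.2) *is well defined and the following statements hold for $n\ge1$.*

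i) *There is a normal graph $\Gamma_\infty$ over $\Gamma$, of $C^5$ norm at most $C\varepsilon^{1+\kappa/2}$, such that $f^\infty=v[\Gamma_\infty,p]$ satisfies*
$$\|f^n-f^\infty\|_{L^2(\Omega)}\le Cw_n^\kappa.$$
*Moreover $|Df^\infty|<1$ off $\Gamma_\infty$, and $|[f^\infty]|\ge1/C$ at every point of $\Gamma_\infty$.*

ii) *At distance at least $5w_n\sqrt{\ell_n}$ from $\Gamma_\infty$,*
$$|f^n-f^\infty|+|Df^n-Df^\infty|\le Cw_n^\kappa.$$

iii) *If $x\in\Gamma_\infty$ has normal $\nu_\infty$ and $|y|\le5w_n\sqrt{\ell_n}$, then*
$$\Big|Df^n(x+y\nu_\infty)-[f^\infty](x)\,\frac{e^{-y^2/2w_n^2}}{\sqrt{2\pi}\,w_n}\,\nu_\infty\Big|\le\frac{C\varepsilon^{\kappa/2}}{w_n}.$$

iv) *$J(f^n)$ converges to*
$$\frac\lambda2\int_\Omega(f^\infty-p)^2+\frac12\int_{\Omega\setminus\Gamma_\infty}|Df^\infty|^2>0=\inf J.$$

*Proof.* By Lemma 3.1 and Proposition 5.4, $(\mathcal P_n)$ holds for all $n$. By (3.1), $g_n$ has a limit $g_\infty$, and $\|g_n-g_\infty\|_{C^5}\le Cw_n^{1+\kappa/2}$. Let $\Gamma_\infty$ be its graph.

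Apply (5.3) with $\Sigma=\Gamma_\infty$ and $h=p$. Then $\|\Lambda-\mathrm{id}\|_{C^2}\le CW$. The function $p$ is bounded, and its total variation near $\Gamma$ is bounded independently of $\varepsilon$. So $\|p\circ\Lambda-p\|_{L^1}\le C_kW$ and $\|p\circ\Lambda-p\|_{L^4}\le C_kW^{1/4}$. Therefore

$$\|f^{n+1}\circ\Lambda-f^\infty\|_{C^{1,1/2}}\le Cw_n^\kappa. \tag{6.1}$$

Since $f^\infty$ is bounded in $C^{1,1/2}$ on each side and $2W_n\le4.8\,w_{n+1}\sqrt{\ell_{n+1}}$, this proves ii). Part i) follows from ii), the maximum principle, and (5.4).

By (6.1), $u_+-u_-=[f^\infty]+O(w_n^\kappa)$. The charts of $\gamma_n$ and $\Gamma_\infty$ differ by $O(w_n^{1+\kappa/2})$. So iii) follows from (5.5) and (5.7) in the band $I$. Outside $I$, both terms in iii) are bounded by $C$.

Finally, the band $|y|\le2W$ contributes at most $CWw^{-q}$ to $\int\phi(|Df^{n+1}|)$, and this tends to $0$. This gives the limit in iv). It is positive because $p$ is continuous across $\Gamma_\infty$ and $f^\infty$ is not. □

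THEOREM 6.2. *In the setting of Theorem* 6.1 *there is $\beta_0>0$ with the following property. If $(\eta,\eta_0)$ and $(\bar\eta,\bar\eta_0)$ both satisfy* (H4), *with the same $\varepsilon\le\varepsilon_0$, then the two limits satisfy*

$$\|f^\infty-\bar f^\infty\|_{L^2(\Omega)}\le Ct^{\beta_0},\qquad t=\|\eta-\bar\eta\|_{L^\infty}+\|\eta_0-\bar\eta_0\|_{W^{1,\infty}}.$$

*The numbers $C$ and $\beta_0$ do not depend on $\varepsilon$.*

*Proof.* We may assume $t>0$. Bars refer to the second sequence, and we use the charts of the first. Let
$$e_n=\|c^{-1/(2m)}(L-\bar L)\|_{L^2(\Omega)}.$$
Since $\mathcal L$ is Lipschitz and $\int c^{-1/m}\le C$, we have $e_0\le Ct$.

Suppose that $e_n\le w^3$. Both $L$ and $\bar L$ have Lipschitz constant at most $w^{-2}$, so $|L-\bar L|\le1$. Hence $\bar c\approx c$ and $1+|D\bar u|\approx1/\omega$.

The difference $\zeta=\bar u-u$ solves (4.2) in $\Omega$, with the Neumann condition and with
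$$H=(\bar c/c-1)D\bar u,\qquad h=\lambda(\bar p-p).$$
By Lemma 3.2 iii), $\int\omega|H|^2\le Ce_n^2$. Testing with $\zeta$ gives

$$\int_\Omega\big(\zeta^2+c|D\zeta|^2\big)\le C(e_n+t)^2. \tag{6.2}$$

Thus Proposition 4.2 applies to $\chi\zeta$, with $S\le C(e_n+t)$. The difference $\mathcal L(Du)-\mathcal L(D\bar u)$ is bounded by $C\omega|D\zeta|$. By (5.12) for both sequences, it vanishes outside a set $\{c\le Cz\}$. The first estimate in (4.3) now gives $e_{n+1}\le C(e_n+t)$.

By induction there is $N_0$, independent of $\varepsilon$, such that $e_n+t\le w_n^{-N_0}t$ as long as $t\le w_n^{N_0+3}$. Put $\beta_0=\kappa/(N_0+3)$.

If $t\le\varepsilon^{N_0+3}$, take the last such $n$. By (6.2) and Theorem 6.1 i), the two limits differ by at most $Cw_n^\kappa\le Ct^{\beta_0}$.

Otherwise, use (5.3) with $n=0$, $\Sigma=\Gamma$, and $h=p$. As in the proof of Theorem 6.1, it gives $\|f^\infty-v[\Gamma,p]\|_{L^2}\le C\varepsilon^\kappa\le Ct^{\beta_0}$. The same holds for $\bar p$, and $|v[\Gamma,p]-v[\Gamma,\bar p]|\le t$ by the maximum principle. □

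*Remarks.*

(1) The algorithm is given neither $\Gamma$ nor $\varepsilon$. With $f^0=p$ it locates the edges to within $o(\varepsilon)$, and its limit is exactly the restoration (2.1) for the edges it has found.

(2) By part iv), the iterates do not form a minimizing sequence. This is why the degeneracy of $J$ does not affect them.

(3) The theorems do not cover junctions, noise that is rough on the edges, a blur operator in the data term, or potentials that are not quadratic near $0$. The value of $k$ given by the proof is large.

**7. The exponents $q\le0$.** The condition $q<1$ makes $w_n$ decrease. The condition $q>0$ entered through $w/z=w^q$, which says that the data term is negligible inside the layer. It cannot be dropped. The exponent $q=0$ is that of the Perona–Malik diffusivity $1/(1+t^2)$, and $q=-2$ is that of the bounded potential tested in [1].

PROPOSITION 7.1. *Let $\psi$ be as in* (H1), *but with $q\le0$. Let $F$ be the indicator function of the inside of a smooth Jordan curve in $\Omega$, and let $\eta=\eta_0=0$. Suppose that $q<0$, or that $q=0$ and $\lambda$ exceeds a constant depending only on $\psi$. Then there are no $C,\kappa>0$ for which parts* i) *and* iii) *of Theorem* 6.1 *hold for all small $\varepsilon$.*

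*Proof.* Suppose they hold. As in Lemma 5.2, $|[f^\infty]|\to1$ uniformly as $\varepsilon\to0$. Fix a small $\varepsilon$ and a point $x_0\in\Gamma_\infty$. Let $\mathcal D$ be the disc of radius $w=w_{n+1}$ about $x_0$.

By iii), $|Df^n|\ge1/(5w_n)$ in $\mathcal D$. So $\psi(|Df^n|)\le C_1w^m$ there, with $C_1$ depending only on $\psi$. Also, the derivative of $f^{n+1}$ in the direction $\nu_\infty(x_0)$ has a fixed sign and modulus at least $1/(5w)$ in $\mathcal D$. Hence the mean of $(f^{n+1}-p(x_0))^2$ over the concentric disc of radius $w/2$ exceeds a positive absolute constant.

Let $\chi_1$ be a cutoff between the two discs with $|D\chi_1|\le2/w$. Test (1.2) with $\chi_1^2(f^{n+1}-p(x_0))$. Since $p$ and $f^{n+1}$ take values in $[0,1]$,

$$\lambda\int_{\mathcal D}\chi_1^2(f^{n+1}-p)(f^{n+1}-p(x_0))\le\int_{\mathcal D}\psi(|Df^n|)|D\chi_1|^2\le4\pi C_1w^m.$$

Divide by $w^2$ and use the continuity of $p$. For large $n$ we obtain $\lambda\le C_2w^{-q}$, with $C_2$ depending only on $\psi$. This is impossible if $q<0$, or if $q=0$ and $\lambda>C_2$. □

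We do not know whether an edge with a different profile forms when $q=0$ and $\lambda$ is small.

**Appendix A. Proof of Lemma 3.1.** Let $F_1$ be bounded on $\mathbb R^2$ and smooth up to $\Gamma$ from both sides. We claim that, in the chart $\Phi_0$ and for $|y|\le3a/2$,

$$|\partial_s^i(\varepsilon\partial_y)^l(G_\varepsilon*F_1)|\le C_k,\qquad i+l\le k. \tag{A.1}$$

The part of the convolution coming from outside the tube of radius $2a$ is exponentially small, together with its derivatives. In the remaining part, write the integration point as $\Phi_0(s+t,y')$. The vector $X=\Phi_0(s,y)-\Phi_0(s+t,y')$ satisfies $|\partial_s^iX|\le C_k|X|$. So the derivatives of the kernel are bounded by $C_kG_{2\varepsilon}(X)$, and $F_1$ is differentiated only in $s$. This proves (A.1).

Write $\Phi_0^{-1}\circ\Phi_n=(S_n,Y_n)$. The bounds on $g_n$ give $|Z^\alpha S_n|\le C_k\rho$ and $|Z^\alpha Y_n|\le C_k\rho\varepsilon$ for $0<|\alpha|\le k$. With (A.1), (H4), and the chain rule, this proves the assertion on $p$.

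Now let $n=0$, so that $w=\varepsilon$. Let $D^aF$ be the gradient of $F$ off $\Gamma$. Then

$$Df^0=\int_\Gamma G_\varepsilon(\cdot-\gamma)\,[F]\,\nu\,ds+G_\varepsilon*D^aF+D\eta_0. \tag{A.2}$$

The last two terms together have modulus at most $1-2\sigma$. The first is exponentially small outside the tube.

In the tube, for $a$ small and $|t|$ at most half the length of $\Gamma$,
$$|\Phi_0(s,y)-\gamma(s+t)|^2=y^2+t^2P(s,y,t),$$
where $P$ is smooth, $P\ge1/C$, and $P(s,0,0)=1$. So the first term of (A.2) equals $\Theta(y)\mathcal I(s,y)$, where

$$\mathcal I=\frac1{2\pi\varepsilon}\int e^{-t^2P/2\varepsilon^2}([F]\nu)(s+t)\,dt=\frac{[F](s)\nu(s)}{\sqrt{2\pi}}+O(\varepsilon+|y|).$$

The derivatives of $\mathcal I$ in $(s,y)$ of order at most $k$ are bounded by $C_k$. Take

$$U=\log\frac{|[F](s)|}{\sqrt{2\pi}\,\varepsilon}-\frac{y^2}{2\varepsilon^2}.$$

Since $\Theta\le\varepsilon^{\sqrt m-1}$ outside the core, (a) holds. Property (b) holds with $d=0$ and $K=1$.

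For $|y|\le2W$ and $0<|\alpha|\le k$, (A.1) and (A.2) give $|Z^\alpha Df^0|\le C_k\rho\sqrt\ell\,(1+|Df^0|)$. Hence $|Z^\alpha L|\le C_k\rho\sqrt\ell$. Since $L$ vanishes outside the core and $\int c^{-1/m}\le C$, properties (c) and (d) follow for small $\varepsilon$. □
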